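# The Filtered Silhouette as a Branching Process, and Exact Distributions of Excess Mass Statistics

Claude

*Autonomous unpublished manuscript*

The silhouette of a sample on the line shows, for each density level, the intervals that carry excess mass. We determine the distribution of the whole silhouette, filtered at a fixed cutoff above $1/n$, for every density and every sample size $n$. As the level rises, the intervals form a Markov branching process. For suitably scaled uniform samples of geometrically distributed size, they form a linear birth-and-death process with explicit rates. We obtain the exact distribution of the excess mass statistic for $k$ against $k+1$ modes in uniform samples, for every $k$ and every fixed $n$. We also find its limit distribution at the square-root rate under every density with at most $k$ modes. The limit is degenerate if the density has no flat part. Otherwise it is given, through Laplace transforms, by birth-and-death processes with elementary rates.

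KEY WORDS: Birth-and-death process; Cluster tree; Multimodality; Taut string; Total variation denoising.

## 1. INTRODUCTION

This article gives the sampling distribution of the picture on which the excess mass method rests. Müller and Sawitzki (1991) attach to each level $\lambda$ the intervals on which the empirical distribution most exceeds $\lambda$ times Lebesgue measure. Stacked by level, these intervals form the *silhouette*. Intervals that contribute less than a cutoff $\mu$ are filtered out. The test of $k$ against $k+1$ modes with critical value $\mu$ rejects exactly when some level of the filtered silhouette shows more than $k$ intervals. To judge either the picture or the test, one must know which silhouettes are produced by chance, jointly over all levels.

Our idea is to treat the level as time. As it rises, an interval can shrink, split, or vanish. Its future depends only on the observations inside it, while the past depends only on those outside. This gives a branching process. For flat data of geometrically distributed size, the contents of all intervals present at a given level have the same distribution. The family tree is then that of a linear birth-and-death process (Kendall 1948), whose rates can be computed.

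Published calibrations of these tests rely on bounds or simulation. Hartigan and Hartigan (1985) and Müller and Sawitzki (1991) express the limit for $k=1$ and uniform data as a functional of the Brownian bridge, and simulate percentage points. The latter authors identify the unknown limit distribution as the obstacle to calibration and draw attention to the special role of flat parts. Cheng and Hall (1998) obtain a limit at rate $n^{-3/5}$ for regular unimodal densities and calibrate by resampling. Ameijeiras-Alonso, Crujeiras, and Rodríguez-Casal (2019) extend resampling to $k$ modes.

Apart from end conditions, the outline of the filtered silhouette is the slope of a taut string (Mammen and van de Geer 1997; Davies and Kovac 2004). For Brownian motion, the intervals at a single level have a renewal structure (Neveu and Pitman 1989; Faggionato 2009). Schertzer (2018) derives a renewal structure for the string, and Lifshits and Podchishchailov (2024) find the long-run distribution of its slope. A description over all levels at once is classical for the concave majorant (Sparre Andersen 1954; Groeneboom 1983; Abramson and Pitman 2011), and Balabdaoui and Pitman (2011) use it for a test of monotonicity. We borrow the geometric sample size from that theory. Our results are its counterpart when modes are allowed: a Poisson process of faces is replaced by a branching process.

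Section 2 describes the filtered silhouette, and Section 3 gives its distribution. Exact distributions of the test statistics follow in Section 4, and limit distributions in Section 5. Proofs are in Appendix A and the computation is in Appendix B.

## 2. THE FILTERED SILHOUETTE

Let $x_1<\dots<x_n$ be an ordered sample from a distribution $F$ with density $f$. Let $F_n$ be the empirical distribution and $H_{n,\lambda}=F_n-\lambda\cdot\mathrm{Leb}$. For $\lambda>0$, let $E_{n,j}(\lambda)$ be the maximum of $H_{n,\lambda}(\Gamma)$ over unions $\Gamma$ of at most $j$ closed intervals. The statistic for $k\ge1$ modes is
$$T_{n,k}=\sup_{\lambda>0}\,\{E_{n,k+1}(\lambda)-E_{n,k}(\lambda)\}.$$
Thus $T_{n,1}$ is the statistic $\Delta_{n,2}$ of Müller and Sawitzki, which is twice the dip. Their statistics $\Delta_{n,M}$ for $M\ge3$ add several differences and are not treated here.

Fix a cutoff $\mu$ with $1/n<\mu<1$. The sequence $j\mapsto E_{n,j}(\lambda)$ is concave (Lemma 1, App. A). Admitting intervals as long as they add more than $\mu$ therefore amounts to maximizing $H_{n,\lambda}(\Gamma)$ with a charge of $\mu$ per interval.

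Because $\mu>1/n$, a maximizer is a union of spacings $[x_i,x_{i+1}]$. We identify it with a set $S\subset\{1,\dots,m\}$, where $m=n-1$. A *block* is a nonempty set of consecutive indices. The maximal blocks of $S$ are its *runs*, and $\#S$ is their number. The criterion, multiplied by $n$, becomes
$$J_\lambda(S)=X_\lambda(S)-w\,\#S,\qquad X_\lambda(S)=\sum_{i\in S}(y_i-\lambda s_i),\tag{1}$$
with $y_i=1$, $s_i=n(x_{i+1}-x_i)$, and $w=n\mu-1$.

We also allow the *regression case*, in which $s_i=1$, the $y_i$ are observations with a joint density, $w>0$, and $\lambda$ is real. The maximizers of (1) are then the level sets of the total variation estimate $g$ that minimizes
$$\sum_i(y_i-g_i)^2+w\Big(g_1+g_m+\sum_i|g_{i+1}-g_i|\Big)$$
(cf. Chambolle 2005).

*Proposition 1.* $J_\lambda$ has a smallest maximizer $S(\lambda)$. It is decreasing and right-continuous in $\lambda$, and it is the only maximizer for all but finitely many $\lambda$. Put $K(\lambda)=\#S(\lambda)$. In the density case,
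$$T_{n,k}\le\mu\quad\text{if and only if}\quad K(\lambda)\le k\ \text{ for all }\lambda>0.\tag{2}$$

The runs of $S(\lambda)$ are the *clusters* at level $\lambda$. The *height* of index $i$ is $\sup\{\lambda:i\in S(\lambda)\}$, and the maximal blocks of constant height are the *steps* of the silhouette. A step is a *peak* if both neighbors are lower, a *valley* if both are higher, and a *ledge* otherwise. A missing neighbor counts as lower.

For $\epsilon,\epsilon'\in\{0,1\}$, call a block $B$ *$(\epsilon,\epsilon')$-tight at $\lambda$* if the walk that starts at $\epsilon w$ and has increments $y_i-\lambda s_i$ $(i\in B)$ ends at $\epsilon'w$ and lies in $(0,w)$ in between. The next statement is the usual characterization of a taut string, in the form we need.

*Proposition 2.* Almost surely the following holds. Let $B_1,\dots,B_N$ be consecutive blocks partitioning $\{1,\dots,m\}$, and let $\lambda_1,\dots,\lambda_N$ be distinct levels. Put
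$$\epsilon_0=0,\qquad \epsilon_j=1\{\lambda_j>\lambda_{j+1}\}\quad(0<j<N),\qquad \epsilon_N=1.\tag{3}$$
These blocks and levels are the steps and heights of the silhouette if and only if each $B_j$ is $(\epsilon_{j-1},\epsilon_j)$-tight at $\lambda_j$.

The *type* $\sigma=\epsilon'-\epsilon$ is $+1$ for a peak, $0$ for a ledge, and $-1$ for a valley. When the level passes a step of type $\sigma$, the number of clusters changes by $-\sigma$.

## 3. THE DISTRIBUTION OF THE SILHOUETTE

*Arbitrary Densities.* A silhouette is specified by its step sizes $l_1+\dots+l_N=n-1$, its signs $\epsilon_0,\dots,\epsilon_N$, and the endpoints $t_0<\dots<t_N$ of its steps. Its heights are
$$\lambda_j=\frac{l_j-(\epsilon_j-\epsilon_{j-1})w}{n(t_j-t_{j-1})}.$$
For step $j$ let $F^j(x)=F((-\infty,x]\cap[t_{j-1},t_j])$ and
$$\alpha_i=F^j\Big(t_{j-1}+\frac{i+\epsilon_{j-1}w-w}{n\lambda_j}\Big),\qquad \beta_i=F^j\Big(t_{j-1}+\frac{i+\epsilon_{j-1}w}{n\lambda_j}\Big),$$
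$$D_j=\det\left[\frac{(\beta_i-\alpha_{i'})_+^{\,i'-i+1}}{(i'-i+1)!}\right]_{1\le i,i'<l_j}.$$
Entries with $i'=i-1$ are 1, those with $i'<i-1$ are 0, and an empty determinant is 1.

*Theorem 1.* Let $f$ be any density and $1/n<\mu<1$.

(a) The probability that the silhouette has given sizes and signs, and endpoints in $dt_0\cdots dt_N$, is
$$n!\,\prod_{j=1}^N D_j\ \prod_{j=0}^N f(t_j)\,dt_j$$
if the $\lambda_j$ are positive and satisfy (3). It is zero otherwise.

(b) The clusters, each recorded with its endpoints and its number of observations, form a Markov process in $\lambda$. Given the process up to level $\lambda$, the clusters then present evolve independently, each with a law determined by $\lambda$ and its own record.

*Flat Data.* Fix $w>0$ and consider two models:

(D) $y_i=1$, the $s_i$ are independent standard exponential, and $\lambda>0$;

(R) $s_i=1$, the $y_i$ are independent with a common density, and $\lambda$ is real.

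Model (D) is a uniform sample up to a common factor in the spacings, which only rescales the levels.

Let $m$ be independent of the sequence, with $\Pr[m=l]=(1-z)z^l$ for $l\ge0$, where $0<z<1$. The silhouette is nonempty if $m>w$ in (D), and if $m\ge1$ in (R). Call a block *solid at $\lambda$* if it is the only maximizer of $J_\lambda$ among its subsets. Define
$$U(\lambda)=\sum_{l\ge1}z^l\Pr[\{1,\dots,l\}\text{ is solid at }\lambda],$$
$$\gamma_{\sigma,l}(\lambda)\,d\lambda=z^l\Pr[\{1,\dots,l\}\text{ is }(\epsilon,\epsilon')\text{-tight at a level in }d\lambda].$$
The two choices of $(\epsilon,\epsilon')$ with $\sigma=0$ give the same value, by reversal of the indices.

In the next theorem, the history up to $\lambda$ consists of the ordered family tree and the sizes and heights of the steps already lost. The sizes of the surviving clusters are not recorded. The complete history determines the silhouette.

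*Theorem 2.* (a) In (D) or (R), with geometric $m$ and given that it is nonempty, the silhouette starts from one cluster. At level $\lambda$ each cluster, independently of the others and of the history,

- loses a ledge of size $l$ at rate $\gamma_{0,l}(\lambda)$ at each of its two ends;
- splits in two by losing a valley of size $l$ at rate $U(\lambda)\gamma_{-,l}(\lambda)$;
- vanishes as a peak of size $l$ at rate $\gamma_{+,l}(\lambda)/U(\lambda)$.

In particular $K(\lambda)$ is a linear birth-and-death process. Its rates per cluster are $b=U\sum_l\gamma_{-,l}$ and $d=\sum_l\gamma_{+,l}/U$. It is extinct wherever $U=0$.

(b) In (D), put $\theta=1/\lambda$, $u=z\theta e^{-\theta}$, and
$$V(x)=\sum_{0\le i\le x}\frac{(-u)^i(x-i)^i}{i!},\qquad Z(x)=V(x)-u\int_0^1e^{\theta t}V(x-1+t)\,dt.$$
Write $V_i=V(w+1-i)$, $Z_i=Z(w+1-i)$, and $R=V_0Z_1/Z_0-V_1$. Let $v^\sigma_l$ be the coefficient of $u^l$ in the rational function $G_\sigma(u)$, where
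$$G_-=\frac{u}{V_0},\qquad G_0=\frac{uV_1}{V_0},\qquad G_+=\frac{u(V_1^2-V_0V_2)}{V_0}.\tag{4}$$
Then $U=e^{\theta w}R$ and $\gamma_{\sigma,l}=\theta e^{\sigma\theta w}(l-\sigma w)v_l^\sigma u^l$. Hence
$$b=\theta R\,(uG_-'+wG_-),\qquad d=\theta\,(uG_+'-wG_+)/R.\tag{5}$$

Thus the cluster tree of pure noise is a birth-and-death tree, with Poisson processes of ledges along both sides of every branch. In the regression case the noise density enters only through the rates.

## 4. EXACT DISTRIBUTIONS OF TESTS FOR MULTIMODALITY

By (2), the test rejects when the population of clusters reaches $k+1$. For fixed $n$, the probability of this event is given by a finite recursion. The same recursion counts the peaks, that is, the modes shown by the silhouette.

Fix $k\ge1$ and a number $\xi$. Define polynomials $p_{j,l}(\theta)$ by $p_{j,0}=1\{j=1\}$, $p_{k+1,l}=0$, and, for $1\le j\le k$ and $l\ge1$,
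$$\begin{aligned}(l+(j-1)w)\,p_{j,l}-p_{j,l}'=\sum_{i=1}^l\theta^{i-1}\big[&(j-1)_+(i+w)v_i^-\,p_{j-1,l-i}+2j\,i\,v_i^0\,p_{j,l-i}\\&+\xi\,(j+1)(i-w)v_i^+\,p_{j+1,l-i}\big].\end{aligned}\tag{6}$$
Terms with coefficient zero are omitted. Define $p_{0,n-1}$ by the same equation. In each case $l+(j-1)w>0$, so there is exactly one polynomial solution.

*Theorem 3.* Take a uniform sample of fixed size $n$. Let $1/n<\mu<1$ and $w=n\mu-1$, and let $L$ be the number of peaks of the filtered silhouette. For every $k\ge1$,
$$\mathbb E\big[\xi^L\,1\{T_{n,k}\le\mu\}\big]=p_{0,n-1}(0).$$
In particular, the distribution function of $T_{n,k}$ is rational on each interval $(i/n,(i+1)/n)$, $1\le i<n$. It can be evaluated exactly in $O(kn^3)$ arithmetic operations.

For $n>k$ one has $T_{n,k}\ge1/n$, so this determines the whole distribution. The choice $k=n$ gives the generating function of $L$.

*Example.* If $0<w<1$, then $v_l^\sigma=w^{l-1}$ for all three types. For two modes against three and $n=6$, one finds
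$$\Pr[T_{6,2}>\mu]=\frac{3(1-w)^3}{2(3+w)(5-w)},\qquad w=6\mu-1.$$
For $n=10$ and $k=1$, the recursion gives $\Pr[T_{10,1}\le.1558]\approx.099$. The value $.1558$ is the simulated 10% point in Table 1 of Müller and Sawitzki (1991).

Theorem 3 does not assert that uniform critical values are valid for other densities. The dependence on the density is the subject of the next section.

## 5. ASYMPTOTICS OF THE SILHOUETTE AND THE TESTS

Let $W$ be a standard Brownian motion, and write $W(C)$ for its increment over an interval $C$. Consider the maximization of
$$\sum_j\{W(C_j)-a|C_j|-1\}$$
over finite families of disjoint intervals in $[0,t]$. Let $K_t(a)$ be the least number of intervals in a maximizer. Define $K_t^*(a)$ in the same way, but allow one further interval $[0,t']$, $t'\ge0$, which is neither charged the 1 nor counted.

For $q>0$ put $r=\sqrt{a^2+2q}$ and
$$\phi=\frac{r\cosh r-\sinh r}{r\sinh^2r},\qquad \chi=\cosh r+\frac ar\sinh r,\qquad b_q(a)=\frac\phi\chi,\qquad d_q(a)=\phi\chi.\tag{7}$$
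Both $b_q$ and $d_q$ are integrable at $-\infty$.

*Theorem 4.* Let $t$ be exponential with rate $q$ and independent of $W$. Then $a\mapsto K_t(a)$ has the finite-dimensional distributions of the Markov chain that starts from 1 at $a=-\infty$ and moves
$$j\to j+1\ \text{ at rate }\ j\,b_q(a),\qquad j\to j-1\ \text{ at rate }\ j\,d_q(a).$$
The same holds for $K_t^*$, with initial value 0 and upward rate $(j+1)b_q(a)$.

Both counts are lower semicontinuous in $a$. The suprema below may therefore be taken over rational $a$, and Theorem 4 determines their laws.

A density has *at most $k$ modes* if the line can be cut into $2k$ intervals on which it is alternately nondecreasing and nonincreasing. A *flat part* at height $c>0$ is a maximal nondegenerate interval $I$ on which $f=c$ almost everywhere. It is a *plateau* if $f$ is lower on both sides, a *basin* if $f$ is higher on both sides, and a *shoulder* otherwise.

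Attach to the flat parts independent processes $K^I_t(a)$. These are distributed as $K_t(a)$ for a plateau, $K_t(-a)$ for a basin, and $K_t^*(a)$ for a shoulder. Let $\kappa_c$ be the least number of intervals in a set $\Gamma$ with
$$\{f>c\}\subset\Gamma\subset\{f\ge c\}\quad\text{up to null sets.}\tag{8}$$

*Theorem 5.* Let $f$ be any density with at most $k$ modes. Then $\sqrt n\,T_{n,k}$ converges in distribution to a variable $T\ge0$ with
$$\Pr[T\le x]=\prod_c\Pr\Big[\kappa_c+\sup_a\sum_{I\text{ at height }c}K^I_{F(I)/x^2}(a)\le k\Big],\qquad x>0.\tag{9}$$
The product runs over the heights of the flat parts. If there are none, $T=0$. For the uniform distribution,
$$\mathbb E\exp(-q/T^2)=k\int_{-\infty}^\infty b_q(a)P_k(a)\,da,\tag{10}$$
where $P_j(-\infty)=1\{j=1\}$, $P_{k+1}=0$, and
$$P_j'=(j-1)b_qP_{j-1}-j(b_q+d_q)P_j+(j+1)d_qP_{j+1},\qquad 1\le j\le k.$$

No smoothness or tail condition is needed. Theorem 4 gives the Laplace transform of each factor in (9) with respect to the lengths $F(I)/x^2$. Thus the two functions in (7) govern the limit for every $k$ and every null density.

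The tree also shows how many spurious modes are spread over the different levels.

*Proposition 3.* For the chain $K_t$ of Theorem 4,
$$\mathbb EK_t(a)=\frac{e^{-a}\chi r^2}{2q\sinh^2r}.$$
As $q\to0$, the expected number of its deaths, which are the peaks of the limiting tree, is asymptotic to $(\pi^2+3)/(18q)$.

A long flat part therefore carries about $.715$ peaks per unit length. The central level $a=0$ shows only $.5$ clusters per unit length.

## APPENDIX A: PROOFS

The first lemma is the form of the splitting property of Müller and Sawitzki (1991) that we need.

*Lemma 1.* Let $H$ be a function on a subset of the line. Suppose that
$$e_j=\sup_{t_1\le\dots\le t_{2j}}\ \sum_{i=1}^{2j}(-1)^iH(t_i)$$
is finite for all $j$, with $e_0=0$. Then $e_j$ is concave in $j$. The same holds for $(e_j)_{j\ge1}$ if $t_1$ is fixed at the left end of the domain.

*Proof.* Take sequences $t_1\le\dots\le t_{2j+2}$ and $t'_1\le\dots\le t'_{2j-2}$. Put $t'_i=-\infty$ for $i\le0$ and $t'_i=\infty$ for $i>2j-2$. The sequences $\min(t'_i,t_{i+2})$ and $\max(t'_{i-2},t_i)$, $1\le i\le2j$, are nondecreasing. Together they use each original point once, with its original parity. Hence $e_{j-1}+e_{j+1}\le2e_j$. If both original sequences start at the left end, so do the new ones. ∎

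*Proof of Proposition 1.* The first part is the monotonicity argument of Topkis (1978). Since $\#S=\sum_i1\{i\in S,\ i-1\notin S\}$, we have $\#(S\cup S')+\#(S\cap S')\le\#S+\#S'$. Thus, for $\lambda\le\lambda'$,
$$J_\lambda(S\cup S')+J_{\lambda'}(S\cap S')\ge J_\lambda(S)+J_{\lambda'}(S')+(\lambda'-\lambda)\sum_{i\in S'\setminus S}s_i.\tag{A.1}$$
With $\lambda=\lambda'$, this shows that the intersection of two maximizers is a maximizer. With $\lambda<\lambda'$, it shows that every maximizer at $\lambda'$ lies in every maximizer at $\lambda$.

The maximum of $J_\lambda$ is piecewise linear in $\lambda$. Away from its finitely many corners, all maximizers have the same $\sum_Ss_i$ and so equal the smallest one. The maximizer just above $\lambda$ also maximizes at $\lambda$, which gives right-continuity.

Where the maximizer is unique, $K(\lambda)$ is the only $j$ maximizing $E_{n,j}(\lambda)-\mu j$. By Lemma 1, $K(\lambda)>k$ is then equivalent to $E_{n,k+1}(\lambda)-E_{n,k}(\lambda)>\mu$. Now (2) follows from the continuity of $E_{n,j}$ and the right-continuity of $K$. ∎

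We next describe how a solid block changes. For a block $B$ inside a block $C$, put $\epsilon=1$ if part of $C$ lies to the left of $B$, and $\epsilon=0$ otherwise. Put $\epsilon'=0$ if part of $C$ lies to the right of $B$, and $\epsilon'=1$ otherwise. Let $\sigma(B)=\epsilon'-\epsilon$. For $S\subset C$,
$$J_\lambda(C)-J_\lambda(S)=\sum_{B\text{ a run of }C\setminus S}\{X_\lambda(B)-\sigma(B)w\}.\tag{A.2}$$
So $C$ is solid at $\lambda$ if and only if
$$X_\lambda(B)>\sigma(B)w\quad\text{for all blocks }B\subset C.\tag{A.3}$$
In words, the walk over $C$ rises by more than $w$ in total, stays strictly between its first and last values, and never descends by $w$ or more.

Every cluster is solid. By Proposition 1, its later evolution is found by maximizing over its own subsets.

Almost surely, no level solves two of the equations $X_\lambda(B)=\sigma w$, where $B$ is a block and $\sigma\in\{-1,0,1\}$. Indeed, a coincidence would impose a nontrivial affine relation on the data. We assume this from now on.

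*Lemma 2.* Let $B\subset C$ be blocks, with $\epsilon,\epsilon'$ as above. The following are equivalent.

(i) $C$ is solid at all levels below $\lambda$, and the smallest maximizer of $J_\lambda$ among its subsets is $C\setminus B$.

(ii) $B$ is $(\epsilon,\epsilon')$-tight at $\lambda$, and the runs of $C\setminus B$ are solid at $\lambda$.

A block $C$ that is solid at some level satisfies (i) for exactly one pair $(B,\lambda)$.

*Proof.* The left sides of (A.3) decrease strictly to $-\infty$. At the first level where (A.3) fails, equality holds for exactly one block. By (A.2), statement (i) says that this level is $\lambda$ and this block is $B$. This proves the last assertion.

Assume (i). The runs of a smallest maximizer are solid. Cut $B$ into nonempty parts $B'$ and $B''$, from left to right. Then $\sigma(B')=-\epsilon$ and $\sigma(B'')=\epsilon'-1$. The strict inequalities (A.3) for these parts give
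$$0<\epsilon w+X_\lambda(B')=\epsilon'w-X_\lambda(B'')<w.$$
So $B$ is tight.

Assume (ii), and shift the walk over $C$ so that it equals $\epsilon w$ at the start of $B$. The part left of $B$, if present, starts at its strict minimum below 0 and ends at its strict maximum $w$. The part right of $B$, if present, starts at its strict minimum 0 and ends at its strict maximum above $w$. Inside $B$ the walk lies in $(0,w)$.

Hence the walk stays between its first and last values and rises by at least $w$. A descent that is not contained in one solid part starts at a value at most $w$ and ends at a value at least 0. So (A.3) holds weakly, and in each of these comparisons equality can occur only for $B$. This is (i). ∎

*Proof of Proposition 2.* For necessity, apply Lemma 2 to $\{1,\dots,m\}$, then to the remaining runs, and so on. The removed blocks have distinct levels, so they are the steps. A neighbor is still present when a block is removed exactly if that neighbor is higher. This gives the signs (3).

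For sufficiency, use induction on $N$, and let $B_j$ be the lowest block. The parts to its left and right satisfy the hypothesis themselves. They therefore have the stated steps and are solid at $\lambda_j$. By Lemma 2, $B_j$ is the first block lost, and it is lost at $\lambda_j$. ∎

*Proof of Theorem 1.* (a) The ordered sample has density $n!\prod f(x_i)$. Fix the observations $t_0,\dots,t_N$. By Proposition 2, the remaining conditions concern each step separately. The $i$th observation $x$ inside step $j$ must satisfy
$$0<\epsilon_{j-1}w+i-n\lambda_j(x-t_{j-1})<w.$$
After transformation by $F^j$, the integral over these observations is the volume of
$$\{u_1<\dots<u_{l_j-1}:\ \alpha_i<u_i<\beta_i\text{ for all }i\}.$$
Steck's (1971) formula states that, for nondecreasing sequences $\alpha_i\le\beta_i$, this volume is the determinant $D_j$.

(b) We claim that $S(\lambda)=S$ if and only if the runs of $S$ are solid and no superset of $S$ has a larger value of $J_\lambda$. Necessity is clear. Conversely, (A.1) gives, for any $S'$,
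$$J_\lambda(S')\le J_\lambda(S'\cap S)+J_\lambda(S'\cup S)-J_\lambda(S)\le J_\lambda(S'\cap S)\le J_\lambda(S).$$
The last inequality is strict unless $S'\supset S$. This proves the claim.

Comparisons among supersets of $S$ involve only the spacings outside $S$. These comparisons also determine the process below $\lambda$. Now condition on $S(\lambda)=S$ and on all observations not interior to a cluster. The density of the other observations factorizes over the clusters. The factor of a cluster is proportional to $\prod f(x_i)$ times the indicator that it is solid at $\lambda$, and so it is determined by $\lambda$ and the record of the cluster. The future of each cluster depends only on its own observations, which proves (b). ∎

*Proof of Theorem 2(a).* For $U(\lambda)>0$, define a probability on finite data sequences by
$$Q_\lambda(\cdot)=U(\lambda)^{-1}\sum_{l\ge1}z^l\Pr\big[(y_i,s_i)_{i\le l}\in\cdot\,,\ \{1,\dots,l\}\text{ solid at }\lambda\big].$$
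The initial cluster has law $Q_0$ in (D) and $Q_{-\infty}$ in (R), where every block counts as solid at $-\infty$.

Let a cluster have law $Q_{\lambda_0}$. It is unchanged up to $\lambda>\lambda_0$ with probability $U(\lambda)/U(\lambda_0)$. If its first loss is a step of type $\sigma$, then $1-\sigma$ runs remain. Condition (ii) of Lemma 2 is a separate condition on the step and on each of these runs. They consist of independent data, their lengths are summed freely, and the weight $z^l$ is multiplicative.

The joint law of the level, the size $l$ of the step, and the remaining runs is therefore
$$\frac{\gamma_{\sigma,l}(\lambda)\,d\lambda}{U(\lambda_0)}\,\big(U(\lambda)Q_\lambda\big)^{\otimes(1-\sigma)}
=\frac{U(\lambda)}{U(\lambda_0)}\cdot U(\lambda)^{-\sigma}\gamma_{\sigma,l}(\lambda)\,d\lambda\cdot Q_\lambda^{\otimes(1-\sigma)},$$
with one such term for each end if $\sigma=0$.

The first factor on the right is the probability of no earlier change. The second is the asserted rate. The third says that the remaining runs are independent with law $Q_\lambda$, whatever was lost. Repeat the argument for each of them. There are finitely many steps, so this describes the whole process. ∎

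*Proof of Theorem 2(b).* For $x\in\{0,w\}$ and $0\le y<w+1$, consider paths from $x$ to $y$ with $l$ increments, all less than 1, and with intermediate values in $(0,w)$. Let $v_l(x,y)$ be their $(l-1)$-dimensional volume, with $v_1(x,y)=1\{y<x+1\}$. This is at most $(l+w)^{l-1}/(l-1)!$. Hence $g_x(y)=\sum_lv_l(x,y)u^l$ converges uniformly in $y$ for $0<u<1/e$.

Separating the last increment gives
$$g_x(y)=u\,1\{y<x+1\}+u\int_{(y-1)_+}^wg_x(y')\,dy'.$$
So $g_x$ is constant on $[0,1)$. Afterward it satisfies $g_x'(y)=-ug_x(y-1)$, except that $g_0$ jumps by $-u$ at 1. Its left limit at $w+1$ is 0 for $x=0$ and $u$ for $x=w$.

The function $V$, familiar from Erlang's waiting time formula, solves the same delay equation and equals 1 on $[0,1]$. Consequently $V_0>0$ and
$$g_w(y)=\frac{uV(y)}{V_0},\qquad g_0(y)=\frac{uV_1}{V_0}V(y)-uV(y-1).\tag{A.4}$$
Comparison with (4) shows that $v_l^\sigma=v_l(\epsilon w,\epsilon'w)$.

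A block of size $l$ can be tight of type $\sigma$ only if $l>\sigma w$, and only at the level given by $\sum s_i=(l-\sigma w)\theta$. The sum has a gamma distribution. Given the sum, the numbers $\lambda s_i$ are uniform on a simplex of volume $(l-\sigma w)^{l-1}/(l-1)!$. So the block is tight with reciprocal level in $d\theta$ with probability
$$(l-\sigma w)\,v_l^\sigma\,\theta^{l-1}e^{-(l-\sigma w)\theta}\,d\theta.\tag{A.5}$$
Multiplying by $z^l$ and using $|d\theta|=\theta^2d\lambda$ gives $\gamma_{\sigma,l}$.

To find $U$, cut a solid walk from 0 at its first passage above $w$ and at each later new maximum. The first piece starts at 0 and leaves $(0,w)$ upward. Each later piece, after a shift, starts at $w$ and stays in $(0,w)$ until it exceeds $w$. Conversely, every such concatenation is solid.

The density of a path of length $l$ from $x$ to $y$, multiplied by $z^l$, is $u^le^{\theta(y-x)}$. By (A.4), the two kinds of pieces have total weights
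$$\int_w^{w+1}e^{\theta y}g_0(y)\,dy=e^{\theta w}\Big(Z_1-\frac{V_1Z_0}{V_0}\Big),\qquad \int_w^{w+1}e^{\theta(y-w)}g_w(y)\,dy=1-\frac{Z_0}{V_0}.$$
The second weight is at most $z<1$. Summing the geometric series gives $U=e^{\theta w}R$, and (5) follows. ∎

*Proof of Theorem 3.* Use model (D) with fixed $m=n-1$. By Proposition 2 and independence, the probability element of a silhouette is the product of (A.5) over its steps.

List the steps by increasing height. Their left-to-right order is specified by saying which cluster loses each step and, for a ledge, at which end. With $j$ clusters present, there are $j$ choices for a valley, $2j$ for a ledge, and $j$ for a peak. Every sequence of choices that starts with one cluster and first reaches none at its last step gives exactly one order. This is the coding of permutations of Françon and Viennot (1979).

Consider partial sequences that have removed $l$ spacings, end with $j$ clusters, never had more than $k$, and have all reciprocal heights above $\theta$. Let $Y_{j,l}(\theta)$ be their total weight, with a factor $\xi$ for each peak. Then $Y_{j,0}=1\{j=1\}$. For $l\ge1$ we have $Y_{j,l}(\infty)=0$, and separating the last step gives
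$$-Y_{j,l}'=\sum_{\sigma}\sum_{i=1}^l c_\sigma\,(i-\sigma w)v_i^\sigma\theta^{i-1}e^{-(i-\sigma w)\theta}\,Y_{j+\sigma,l-i},$$
where $c_-=(j-1)_+$, $c_0=2j$, and $c_+=\xi(j+1)$.

Induction on $l$ yields $Y_{j,l}=e^{-(l+(j-1)w)\theta}p_{j,l}$, with $p_{j,l}$ as in (6). By (2), the required expectation is $Y_{0,n-1}(0)$. Between consecutive integers the $v_l^\sigma$ are polynomials in $w$, which proves rationality. The operations are counted in Appendix B. ∎

*Proof of Theorem 4.* Use (D) with $w\to\infty$, $z=e^{-q/w^2}$, and $\lambda=1+a/w$.

*The discrete counts.* Theorem 2 describes $K$, and its conditioning event has probability tending to 1.

For $K^*$, prefix an index 0 with $s_0=1$ and $y_0$ so large that the inequalities (A.3) for blocks containing 0 hold at all levels considered. The cluster of 0 can then only lose a ledge on the right or a valley. Let $U^*(\lambda)$ be the total weight of the solid blocks $\{0,\dots,l\}$, $l\ge0$. Repeat the proof of Theorem 2(a) with $U^*$ in place of $U$ for this cluster. It splits at rate $U^*U\sum_l\gamma_{-,l}/U^*=b$, into a cluster of its own kind and an independent one with law $Q_\lambda$. Hence the number of other clusters has rates $(j+1)b$ and $jd$.

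*Convergence of the counts.* By Donsker's theorem, $w^{-1}X_\lambda(\{1,\dots,\lfloor w^2t'\rfloor\})$ converges to $W(t')-at'$, jointly for finitely many $a$. Also $m/w^2$ converges to $t$. The rescaled quantities $e_j$ of Lemma 1 therefore converge jointly.

By concavity, $K_t(a)$ is the number of $j$ with $e_j-e_{j-1}>1$. It is finite, because these differences tend to 0 by uniform continuity of $W$. It is lower semicontinuous in $a$, because each $e_j$ is continuous in $a$.

For fixed $a$ and $t$, an equality $e_j-e_{j-1}=1$ would give two maximizers that differ on a set of positive length. This has probability zero by Lemma 2.6 of Kim and Pollard (1990). That lemma states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer. So the counts converge in finite-dimensional distribution. The same reasoning applies to $K^*$.

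*Convergence of the rates.* The Laplace transform of $V$ is $1/(\eta+ue^{-\eta})$. A zero $\eta=x+iy$ of the denominator with $0<|y|<\pi$ would require
$$u=(y/\sin y)\,e^{-y\cot y}>1/e.$$
For $u\le1/e$, every nonreal zero therefore has $e^{-x}=|\eta|/u\ge\pi e$, so that $x<-2$.

Let $u=\exp(-1-r^2/2w^2)$, with $r$ in a compact subset of $(0,\infty)$. The two real zeros are $\eta_\pm=-1\pm r/w+O(w^{-2})$. Move the inversion contour to $\operatorname{Re}\eta=-2$, where the transform is $1/\eta+O(|\eta|^{-2})$ uniformly. This gives
$$V(x)=\sum_\pm\frac{e^{\eta_\pm x}}{1+\eta_\pm}+O(e^{-2x}).$$

Our value $u=z\theta e^{-\theta}$ has this form, with $r^2=a^2+2q+O(1/w)$. Using $ue^{-\eta_\pm}=-\eta_\pm$, we obtain
$$V_i=\sum_\pm A_\pm e^{-i\eta_\pm}+O(e^{-2w}),\qquad Z_i=\sum_\pm A_\pm\zeta_\pm e^{-i\eta_\pm}+O(e^{-2w})$$
for $i=0,1,2$, where
$$A_\pm=\frac{e^{\eta_\pm(w+1)}}{1+\eta_\pm}\sim\pm\frac wr\,e^{-w-1\pm r},\qquad \zeta_\pm=\frac{\theta(1-z)}{\theta+\eta_\pm}\sim\frac{a\pm r}{2w}.$$

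Put $\delta=e^{-\eta_+}-e^{-\eta_-}\sim-2er/w$. Then
$$V_0\sim2we^{-w-1}\frac{\sinh r}{r},\qquad V_1^2-V_0V_2\sim-A_+A_-\delta^2\sim4e^{-2w},$$
$$Z_0\sim e^{-w-1}\chi,\qquad V_0Z_1-V_1Z_0\sim A_+A_-(\zeta_+-\zeta_-)\delta\sim2e^{-2w-1}.$$
Thus $R\sim2e^{-w}/\chi$, and both $2we^{-w}G_-$ and $\tfrac12we^wG_+$ tend to $r/\sinh r$.

The last two functions are convex in $\rho=r^2/2$, since $v_l^\sigma\ge0$. Their derivatives in $\rho$ therefore converge locally uniformly to $-\phi$. As $u\,\partial_u=-w^2\partial_\rho$, formula (5) gives $b/w\to\phi/\chi$ and $d/w\to\phi\chi$, locally uniformly in $a$. Since $d\lambda=da/w$, the transition probabilities converge to those of the asserted chains.

*Initial values.* As $a\to-\infty$, the largest descent of $W(t')-at'$ on $[0,t]$ tends to 0 and its total rise tends to infinity. So $K_t(a)\to1$ and $K_t^*(a)\to0$. ∎

*Proof of Theorem 5.* Write $\nu_n=\sqrt n(F_n-F)$. By almost sure representation, we may assume that $\nu_n\to\nu$ uniformly over intervals. Here $\nu(C)$ is the increment of $W(F(\cdot))-F(\cdot)W(1)$ over $C$.

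*Step 1: Levels near a fixed height.* Let $c>0$ and $\lambda_n=c(1+a_n/\sqrt n)$, with $a_n\to a$. Put $E(c)=\int(f-c)_+$. We claim that, for $j\ge\kappa_c$,
$$\sqrt n\{E_{n,j}(\lambda_n)-E(c)\}\to e_j(c,a):=\max_\Gamma\{\nu(\Gamma)-ac|\Gamma|\},\tag{A.6}$$
where $\Gamma$ satisfies (8) and has at most $j$ intervals. Indeed,
$$\sqrt n\{H_{n,\lambda_n}(\Gamma)-E(c)\}=-\sqrt n\int_{\Gamma\triangle\{f>c\}}|f-c|+\nu_n(\Gamma)-a_nc|\Gamma|.$$
A fixed $\Gamma$ satisfying (8) gives the lower bound.

The maximizers $\Gamma_n$ have length at most $1/\lambda_n$, so the last two terms are bounded and the integral tends to 0. Outside a compact interval $f\le c/2$, so the length of $\Gamma_n$ there tends to 0. Along a subsequence, the rest of $\Gamma_n$ converges to a set satisfying (8). Continuity of $\nu$ gives the upper bound.

*Step 2: Only flat heights matter.* Suppose that $\sqrt n\{E_{n,k+1}(\lambda_n)-E_{n,k}(\lambda_n)\}\ge x>0$ along a subsequence. Take $k+1$ optimal intervals. Deleting one of them, or filling one gap, leaves $k$ intervals. So $\sqrt nH_{n,\lambda_n}$ is at least $x$ on each interval and at most $-x$ on each gap.

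The set $\{f>\lambda_n\}$ consists of at most $k$ intervals, up to null sets. Hence $f\le\lambda_n$ almost everywhere on one of the optimal intervals, or $f\ge\lambda_n$ almost everywhere on one of the gaps. For that interval or gap $C_n$,
$$x+\sqrt n\int_{C_n}|f-\lambda_n|\le|\nu_n(C_n)|.$$
It follows that $F(C_n)$ stays away from 0 and that the integral is $O(n^{-1/2})$.

Along a further subsequence, all $C_n$ contain a fixed bounded interval $C$ with $F(C)>0$. Then $f=c:=F(C)/|C|$ almost everywhere on $C$, and $\lambda_n-c=O(n^{-1/2})$. Since $\kappa_c\le k$, Steps 1 and 2 together give
$$\sqrt n\,T_{n,k}\to T=\sup_{c,a}\{e_{k+1}(c,a)-e_k(c,a)\}.$$
Here $c$ runs over the flat heights, and an empty supremum is 0.

*Step 3: Identification.* By (A.6), $e_j(c,a)$ is concave in $j$. So $e_{k+1}-e_k>x$ if and only if every maximizer of $\nu(\Gamma)-ac|\Gamma|$ under (8), with a charge of $x$ per interval, has more than $k$ intervals.

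Under (8), $\Gamma$ is free only on the finitely many flat parts at height $c$. Counting endpoints shows that its number of intervals is $\kappa_c$ plus one term for each part. For a plateau this term is the number of intervals in it. For a shoulder it is the number of intervals not attached to the high side. For a basin it is the number of gaps.

The problem therefore separates over the parts. On the $F$ scale, each part carries $W$ with drift $-(a+W(1))$. The common shift $W(1)$ disappears in the supremum over $a$, and different parts use independent increments of $W$. Brownian scaling changes the charge to 1 and the lengths to $F(I)/x^2$. A shoulder with its high side on the right is handled by reversing time. A basin is handled by taking complements and replacing $(W,a)$ by $(-W,-a)$. This proves (9).

The uniform density has one plateau, with $\kappa_c=0$. Hence $\Pr[T^{-2}<t]=\Pr[\sup_aK_t(a)>k]$. Integrate against $qe^{-qt}dt$. The left side becomes $\mathbb E\exp(-q/T^2)$. By Theorem 4, the right side becomes the probability that the chain reaches $k+1$. The forward equations of the chain stopped there give (10). ∎

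*Proof of Proposition 3.* Put $\psi=\sinh r/r$. Differentiating in $a$ gives $\psi'=a\phi\psi^2$ and $(\cosh r)'=a\psi$. Also $\cosh r-\psi=\phi\sinh^2r$. These identities show that $e^{-a}\chi/(2q\psi^2)$ has logarithmic derivative $\phi(1/\chi-\chi)=b_q-d_q$. It tends to 1 as $a\to-\infty$, so it is the mean.

The expected number of deaths is
$$\int d_q(a)\,\mathbb EK_t(a)\,da=\frac1{2q}\int\frac{\phi\chi^2e^{-a}}{\psi^2}\,da.$$
For $q\le1$ the last integrand is at most a constant times $1/(1+a^2)$. For negative $a$, this follows from $\chi\le e^{-r}+2q\sinh r/r^2$. As $q\to0$ we have $\chi\to e^a$. By dominated convergence and symmetrization, the integral tends to that of
$$\frac{a\cosh a\,(a\cosh a-\sinh a)}{\sinh^4a}=\frac{a^2}{3\sinh^2a}+\frac16\frac{d}{da}\Big(\coth a+\frac{a}{\sinh^2a}-\frac{2a^2\cosh a}{\sinh^3a}\Big).$$
The bracket is smooth at 0 and tends to $\pm1$ at $\pm\infty$. Since $\int a^2/\sinh^2a\,da=\pi^2/3$, the limit is $(\pi^2+3)/9$. ∎

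## APPENDIX B: ALGORITHM

The following procedure returns $\Pr[T_{n,k}\le\mu]$ for a uniform sample and $1/n<\mu<1$.

1. Put $w=n\mu-1$ and $\xi=1$. Form $V_0,V_1,V_2$ as polynomials in $u$. Obtain $v_l^\sigma$ for $l<n$ from (4) by division of power series.
2. For $l=1,\dots,n-2$ and $j=1,\dots,k$, compute the coefficients $h_0,\dots,h_{l-1}$ of the right side of (6). Starting from $c_l=0$, obtain the coefficients of $p_{j,l}$ from
$$c_i=\frac{h_i+(i+1)c_{i+1}}{l+(j-1)w},\qquad i=l-1,\dots,0.$$
3. Do the same for $j=0$ and $l=n-1$, and return $c_0$.

There are $O(kn)$ polynomials. Each has fewer than $n$ coefficients, and each coefficient is a sum of $O(n)$ terms. This gives $O(kn^3)$ operations.

Steps 2 and 3 involve only nonnegative numbers, because $v_i^+=0$ for $i\le w$. Step 1 has alternating signs and is best done in rational arithmetic.

## REFERENCES

Abramson, J., and Pitman, J. (2011), "Concave Majorants of Random Walks and Related Poisson Processes," *Combinatorics, Probability and Computing*, 20, 651–682.

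Ameijeiras-Alonso, J., Crujeiras, R. M., and Rodríguez-Casal, A. (2019), "Mode Testing, Critical Bandwidth and Excess Mass," *TEST*, 28, 900–919.

Balabdaoui, F., and Pitman, J. (2011), "The Distribution of the Maximal Difference Between a Brownian Bridge and Its Concave Majorant," *Bernoulli*, 17, 466–483.

Chambolle, A. (2005), "Total Variation Minimization and a Class of Binary MRF Models," in *Energy Minimization Methods in Computer Vision and Pattern Recognition*, Berlin: Springer, pp. 136–152.

Cheng, M.-Y., and Hall, P. (1998), "Calibrating the Excess Mass and Dip Tests of Modality," *Journal of the Royal Statistical Society*, Ser. B, 60, 579–589.

Davies, P. L., and Kovac, A. (2004), "Densities, Spectral Densities and Modality," *The Annals of Statistics*, 32, 1093–1136.

Faggionato, A. (2009), "The Alternating Marked Point Process of h-Slopes of Drifted Brownian Motion," *Stochastic Processes and Their Applications*, 119, 1765–1791.

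Françon, J., and Viennot, G. (1979), "Permutations Selon Leurs Pics, Creux, Doubles Montées et Double Descentes, Nombres d'Euler et Nombres de Genocchi," *Discrete Mathematics*, 28, 21–35.

Groeneboom, P. (1983), "The Concave Majorant of Brownian Motion," *The Annals of Probability*, 11, 1016–1027.

Hartigan, J. A., and Hartigan, P. M. (1985), "The Dip Test of Unimodality," *The Annals of Statistics*, 13, 70–84.

Kendall, D. G. (1948), "On the Generalized 'Birth-and-Death' Process," *The Annals of Mathematical Statistics*, 19, 1–15.

Kim, J., and Pollard, D. (1990), "Cube Root Asymptotics," *The Annals of Statistics*, 18, 191–219.

Lifshits, M., and Podchishchailov, A. (2024), "Asymptotic Distribution of the Derivative of the Taut String Accompanying Wiener Process," arXiv:2411.04690.

Mammen, E., and van de Geer, S. (1997), "Locally Adaptive Regression Splines," *The Annals of Statistics*, 25, 387–413.

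Müller, D. W., and Sawitzki, G. (1991), "Excess Mass Estimates and Tests for Multimodality," *Journal of the American Statistical Association*, 86, 738–746.

Neveu, J., and Pitman, J. (1989), "Renewal Property of the Extrema and Tree Property of the Excursion of a One-Dimensional Brownian Motion," in *Séminaire de Probabilités XXIII*, Berlin: Springer, pp. 239–247.

Schertzer, E. (2018), "Renewal Structure of the Brownian Taut String," *Stochastic Processes and Their Applications*, 128, 487–504.

Sparre Andersen, E. (1954), "On the Fluctuations of Sums of Random Variables II," *Mathematica Scandinavica*, 2, 195–223.

Steck, G. P. (1971), "Rectangle Probabilities for Uniform Order Statistics and the Probability That the Empirical Distribution Function Lies Between Two Distribution Functions," *The Annals of Mathematical Statistics*, 42, 1–11.

Topkis, D. M. (1978), "Minimizing a Submodular Function on a Lattice," *Operations Research*, 26, 305–321.
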